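# Sharp Step-size Thresholds for Time-independent Generalization of SGLD in Dissipative Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant, the largest learning rate at which stochastic gradient Langevin dynamics (SGLD) admits time-independent generalization bounds for $(m,b)$-dissipative, $M$-smooth losses. With mini-batches of size $k$, the threshold is $\min\{1/M,\,km/M^2\}$ in every dimension $d\ge2$. Below it, the expected generalization error is $O(1/n)$ uniformly in time. Above it, we construct losses on which SGLD diverges almost surely, although the full-batch algorithm and the continuous-time algorithm are both stable. In dimension ten, the generalization error can grow like $\exp(c\,\eta^2M^2t/k)$, and this exponent is optimal up to a constant. In that example, mini-batch noise drives a ratchet which carries the iterate uphill along a fractal curve of almost critical points.

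## 1 Introduction

Much of the non-convex theory of SGLD [1] rests on two assumptions: each loss is $(m,b)$-dissipative, and each loss is $M$-smooth. Raginsky et al. [2] used them to prove excess risk bounds, and Chau et al. [3] used them to prove sampling guarantees that are uniform in time. Farghly and Rebeschini [4] showed that they also give generalization bounds that do not grow with the number of iterations. Zhu et al. [5] later obtained time-uniform $O(1/n)$ stability under a two-point form of dissipativity, and Futami and Fujisawa [6] obtained time-independent information-theoretic bounds. For the Langevin diffusion, Harel et al. [7] removed the need for mixing altogether.

The discrete-time results rely on moment estimates that require a learning rate $\eta=O(m/M^2)$. This is smaller than the classical range $\eta<2/M$ by a factor of the condition number $\kappa=M/m$. Theorem 4.1 of [4] stands out, because its discrete-time bound is stated for $\eta\le1/(2m)$. However, its moment estimate is imported from [3, Lemma 3.9], which covers only $\eta<m/(2M^2)$. Quadratic losses rule out $\eta>2/M$. This leaves the question of how far into the intervening range the theorem can be extended.

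There are reasons to expect the answer $2/M$. It is the correct limit for full batches, for convex losses and in dimension one (Remark 3.3). Liu et al. [8] show that SGD tolerates steps of order $1/M$ under an additional aiming condition. In the other direction, Guille-Escuret et al. [9] prove that the step $m/M^2$ is optimal for gradient descent when smoothness is weakened to $\|\nabla f(x)\|\le M\|x\|$. That obstruction disappears for $M$-smooth functions. We know of no earlier example in which SGLD diverges with $\eta<2/M$ while every individual loss is smooth and dissipative.

### 1.1 Our contributions

We show that the restriction $\eta=O(m/M^2)$ is necessary, and we find its dependence on the batch size. A time-independent $O(1/n)$ bound holds whenever
$$\eta<\eta_*:=\frac{2}{M(1+\kappa/k)}.$$
Conversely, there is a loss on $\mathbb R^2$ for which SGLD diverges almost surely throughout the range $Kkm/M^2\le\eta\le2/M$, where $K$ is an absolute constant. In particular, the discrete-time bound of [4, Theorem 4.1] fails in its stated range, and it cannot be repaired by assuming $\eta\le c/M$ for any absolute constant $c$.

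The planar example escapes through rare runs of mini-batches, so one might hope that the instability is invisible on polynomial time scales. Our main construction rules this out. In dimension ten, the norm of the iterate doubles on average every $O(k/(\eta M)^2)$ steps, which is the fastest possible order.

| Paper | Learning rate | Conclusion |
|---|---|---|
| Raginsky et al. [2] | $\eta<1\wedge m/(4M^2)$ | Bounded second moment |
| Chau et al. [3], as used in [4] | $\eta<m/(2M^2)$ | Bounded moments |
| **Theorem 3.1** | $\eta<\eta_*$ | Error $O(1/n)$ at all times |
| **Theorem 3.2** ($d\ge2$) | $Kkm/M^2\le\eta\le2/M$ | Divergence and unbounded error |
| **Theorems 3.1, 4.1** ($d\ge10$) | $Kkm/M^2\le\eta\le1/M$ | Worst-case growth exponent $\Theta(\eta^2M^2/k)$ |

*Table 1: Step-size conditions for SGLD with smooth, dissipative losses.*

Several ingredients have earlier sources. The growth of the norm under tangential gradients is familiar from scale-invariant networks [10]. Functions that are non-constant on a curve of critical points are due to Whitney [11], and Ríos-Zertuche [12] used the idea to build pathological subgradient sequences. Our curve is a version of Assouad's snowflake embedding [13], and the transport mechanism is the flashing ratchet of statistical physics [14]. The upper bound uses the Markov chain perturbation method of [15, 5], with a Lyapunov function that separates the mean gradient from its variance.

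## 2 Background and notation

### 2.1 Stability and generalization

Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a loss, normalized so that $f(0,z)=0$. Let $S=(z_1,\dots,z_n)$ consist of independent samples from $P$. We write
$$F_P(x)=\mathbb E_{z\sim P}f(x,z),\qquad F_S(x)=\frac1n\sum_{i=1}^nf(x,z_i),\qquad \operatorname{gen}(x)=F_P(x)-F_S(x).$$
Suppose that replacing one element of any data set changes $\mathbb E f(x_t,z)$ by at most $\epsilon$, for every $z$. Then $|\mathbb E\operatorname{gen}(x_t)|\le\epsilon$ [16, Theorem 2.2].

### 2.2 Stochastic gradient Langevin dynamics

We study the iteration
$$x_{t+1}=x_t-\frac\eta k\sum_{i\in B_{t+1}}\nabla f(x_t,z_i)+\sqrt{2\eta/\beta}\;\xi_{t+1},\qquad x_0\sim\mu_0 .$$
The batches $B_t$ are uniform $k$-element subsets of $\{1,\dots,n\}$, the $\xi_t$ are standard Gaussian vectors, and all are independent. The following assumptions are in force throughout.

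**Assumption 2.1.** $\langle\nabla f(x,z),x\rangle\ge m\|x\|^2-b$ for all $x$ and $z$.

**Assumption 2.2.** Each $\nabla f(\cdot,z)$ is $M$-Lipschitz.

**Assumption 2.3.** $\sigma_2:=\mu_0(\|\cdot\|^2)<\infty$.

### 2.3 Walls and shelves

We identify $\mathbb R^{2p}$ with $\mathbb C^p$, keeping the real inner product, and write $u=\log\|x\|$. Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/4,\infty)$. For $j\in\mathbb Z$, *wall $j$* is the region $u\in[j,j+1/4]$. The regions between walls are *shelves*.

The letters $c,C$ denote positive absolute constants that may change from line to line. In the proofs, $O(\cdot)$ hides only such constants.

## 3 The step-size threshold

We begin with the range in which time-independent bounds hold.

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold. If $\eta<\eta_*$, then*
$$\sup_t|\mathbb E\operatorname{gen}(x_t)|\le C_1/n .$$
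*If $\eta\le1/M$, then $\mathbb E\|x_t\|^2$ and $|\mathbb E\operatorname{gen}(x_t)|$ are at most $C_1\exp(4\eta^2M^2t/k)$. Here $C_1$ depends only on $M,m,b,d,\beta,\eta,k,\sigma_2$.*

The lower bounds concern the range
$$K\,\frac{km}{M^2}\le\eta\le\frac2M, \tag{1}$$
where $K$ is a sufficiently large absolute constant. In both examples the instance space is $\mathcal Z=\mathcal Z_0\cup\{*\}$, where $\mathcal Z_0$ is finite and $f(x,*)=\frac M2\|x\|^2$. "Almost every $P$" refers to Lebesgue measure on the simplex over $\mathcal Z$.

**Theorem 3.2.** *Let $d\ge2$ and $M\ge4m$. There is a loss with $|\mathcal Z_0|=8$ that satisfies Assumptions 2.1 and 2.2 with $b=0$ and has the following properties. Let $\eta,k$ satisfy (1), let $n\ge32k$ and $\beta>0$, and let $\mu_0$ satisfy Assumption 2.3.*

*(a) If $S\in\mathcal Z_0^n$ contains each element of $\mathcal Z_0$ at least $n/16$ times, then $\|x_t\|\to\infty$ almost surely.*

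*(b) For almost every $P$, we have $\sup_t|\mathbb E\operatorname{gen}(x_t)|=\infty$.*

The data sets in (a) are typical: under the uniform distribution on $\mathcal Z_0$, they have probability at least $1-8e^{-n/128}$. Since $\eta_*\ge\min\{1/M,km/M^2\}$, the two theorems locate the threshold up to an absolute constant.

**Remark 3.3.** The $O(1/n)$ bound extends to all $\eta<2/M$ in three cases, because the drift condition in Appendix A continues to hold.

- If $k=n$, the variance term there vanishes.
- If $d=1$, then $f'(x,z)/x\in[m-o(1),M+o(1)]$ as $|x|\to\infty$, so $x^2$ is a Lyapunov function.
- If each $f(\cdot,z)$ is convex with minimizer $x^*_z$, then $\|\nabla f(x,z)\|^2\le M\langle\nabla f(x,z),x-x_z^*\rangle$, so $\|x\|^2$ is a Lyapunov function.

### 3.1 Methodology

Theorem 3.1 is proved in Appendix A. Here we develop the tools for the lower bounds.

A tangential gradient of size $M\|x\|$ increases $u$ by about $\eta^2M^2$, while dissipativity guarantees a decrease of only $\eta m$. But smoothness allows such a gradient only where the loss is of order $M\|x\|^2$. Its radial slope must then be of order $M\|x\|$ on average, which is more than enough to cancel the gain. We will confine this slope to the walls.

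For $z\in\mathcal Z_0$, both examples have the form
$$f(x,z)=\frac m2\|x\|^2+\frac M{K_0}h(x,z), \tag{2}$$
where $h(0,z)=0$, $\nabla h(0,z)=0$, $\langle\nabla h(x,z),x\rangle\ge0$, and $\nabla h(\cdot,z)$ is $C$-Lipschitz. For large $K_0$, this loss is $(m,0)$-dissipative and $(M/2)$-smooth, so $0\le f(x,z)\le\frac M4\|x\|^2$. The function $h$ depends only on the first two or ten coordinates. These evolve autonomously, so we discard the others when proving divergence.

Put $\varepsilon=\eta M/K_0$ and $\omega=\eta m$. Condition (1) gives
$$\varepsilon\le2/K_0,\qquad \omega\le(K_0^2/K)\,\varepsilon^2/k .$$
By choosing first $K_0$ and then $K$, we can make first $\varepsilon$ and then $\omega k/\varepsilon^2$ as small as required.

Write $h(x,B)$ for the average of $h$ over a batch. Far from the origin, the Gaussian noise is a small relative perturbation, so we study
$$x_{t+1}=(1-\omega)x_t-\varepsilon\nabla h(x_t,B_{t+1})+e_{t+1},\qquad\|e_{t+1}\|\le\omega\|x_t\|. \tag{3}$$
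The sequence $(e_t)$ may be any adapted sequence satisfying this bound, with each new batch independent of the past. A prime denotes the value of a quantity after one step. The radial and tangential parts of the gradient are
$$A=\frac{\langle\nabla h(x,B),x\rangle}{\|x\|^2}\ge0,\qquad G=\frac{\langle\nabla h(x,B),ix\rangle}{\|x\|^2}.$$

**Lemma 3.4.** *Every step of (3) satisfies $|u'-u|\le C\varepsilon$ and*
$$u'-u\ge\tfrac14\varepsilon^2G^2-2\varepsilon A-6\omega .$$

**Lemma 3.5.** *Let $n\ge2k$, and let $X$ be the batch average of $n$ real numbers that are bounded by $C$ and have empirical variance at least $c$. Then, with new absolute constants,*
$$\operatorname{Var}X\ge c/k,\qquad\mathbb E(X-\mathbb EX)^4\le C/k^2,\qquad\mathbb P(X^2\ge c/k)\ge c.$$

The next two lemmas pass from (3) to SGLD, and from SGLD to the generalization error.

**Lemma 3.6.** *Fix $S\in\mathcal Z_0^n$, numbers $c_1,\gamma\in(0,1]$, and a non-empty open cone $\mathcal T$ not containing $0$. Suppose that every solution of (3) started in $\mathcal T$ satisfies*
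$$\|x_t\|\ge c_1e^{\gamma t}\|x_0\|\quad\text{for all }t \tag{4}$$
*with probability at least $0.995$. Then SGLD started at $x_0\in\mathcal T$ with $\|x_0\|^2\ge C\eta/(\beta\omega^2c_1^2\gamma)$ coincides with such a solution and satisfies (4), with probability at least $0.99$. From any $\mu_0$, SGLD satisfies $\|x_t\|\to\infty$ almost surely and $\liminf_te^{-2\gamma t}\mathbb E\|x_t\|^2>0$.*

**Lemma 3.7.** *Let $\eta\le2/M$ and $\gamma>0$. If $\liminf_te^{-2\gamma t}\mathbb E\|x_t\|^2>0$ for some $S_0\in\mathcal Z_0^n$, then for almost every $P$,*
$$\limsup_{t\to\infty}\frac1t\log|\mathbb E\operatorname{gen}(x_t)|\ge2\gamma .$$

These four lemmas are proved in Appendix B. In the planar example, climbing a wall and sliding down a shelf are both rare events. Condition (1) makes the second much rarer.

**Proof of Theorem 3.2.** Let $\mathcal Z_0=\{\pm1,\pm i\}\times\{0,1\}$. For $x\in\mathbb C\setminus\{0\}$, define
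$$h(x,(\zeta,l))=\big(1+\langle\zeta,x/|x|\rangle\big)Q_l(u),\qquad Q_l(u)=\sum_{j\equiv l\ (\mathrm{mod}\ 2)}e^{2j}\chi(u-j).$$
This function is non-decreasing along rays and smooth away from $0$. It satisfies $h(e^2x,z)=e^4h(x,z)$, so its Hessian is bounded, and it has all the properties required in (2). Also, $c\le e^{-2u}Q_l(u)\le C$.

On shelves, $A=0$. Everywhere, $G$ is the batch average of $e^{-2u}Q_l(u)\langle\zeta,ix/|x|\rangle$. Fix $S$ as in (a). Some $\zeta$ satisfies $|\langle\zeta,ix/|x|\rangle|\ge1/\sqrt2$, and both $(\zeta,0)$ and $(-\zeta,0)$ have frequency at least $1/16$. Lemma 3.5 therefore gives
$$\mathbb P(G^2\ge c/k)\ge c\quad\text{at every }x\ne0. \tag{5}$$

*Rising.* At each $x$, choose $\zeta$ as above, and choose $l$ so that $x$ is not in a wall of parity $l$. The batch consists entirely of copies of $(\zeta,l)$ with probability at least $(1/16-k/n)^k\ge32^{-k}$. In that case $A=0$ and $|G|\ge c$, so $u'-u\ge c\varepsilon^2$.

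Hence $u$ rises by at least $10$ in $T_1=\lceil C/\varepsilon^2\rceil$ steps with probability at least $32^{-kT_1}$. A block of $T=T_132^{kT_1}$ steps contains such a rise with probability at least $1/2$. Note that $\log T\le Ck/\varepsilon^2$.

*Falling.* If $u$ falls by $2$ between two times in the block, then it crosses a shelf downwards. On its last entry to this shelf from above, it lands within $C\varepsilon$ of the top. It then loses at most $6\omega$ per step, so it stays on the shelf for at least $W=\lfloor1/(24\omega)\rfloor$ steps. By Lemma 3.4, $\sum\varepsilon^2G^2/4\le1$ over these $W$ steps.

By (5) and a binomial tail bound, any given window of $W$ steps has $\sum\varepsilon^2G^2/4\ge cW\varepsilon^2/k>1$, except with probability $e^{-cW}$. A fall by $2$ thus has probability at most $Te^{-cW}$.

*Drift.* In the absence of a fall, $u_T-u_0\ge-2$, and $u_T-u_0\ge6$ if there is a rise. Always, $|u_T-u_0|\le T$. Consequently
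$$\mathbb E[u_T-u_0]\ge2-(T+6)Te^{-cW}\ge1,$$
because $W$ is an arbitrarily large multiple of $k/\varepsilon^2$ when $K$ is large.

The same estimate holds for each block, conditionally on the past. Azuma's inequality and a union bound give (4) with probability at least $0.995$, with $\gamma=1/(2T)$ and with $c_1$ depending only on $T$. Lemma 3.6, applied with $\mathcal T=\mathbb C\setminus\{0\}$, proves (a). Lemma 3.7 then proves (b). ∎

## 4 The rate of divergence

The escape rate just obtained is exponentially small in $k/\varepsilon^2$. We now match the growth rate allowed by Theorem 3.1.

**Theorem 4.1.** *There are absolute constants $K,c_0>0$ with the following property. Let $d\ge10$, let $\eta,k$ satisfy (1), and put $\gamma=c_0\eta^2M^2/k$. There are a unit vector $\hat x$ and a loss with $\mathcal Z_0=\{\pm1,\pm i\}$, satisfying Assumptions 2.1 and 2.2 with $b=0$, such that the following hold for all $n\ge\kappa$ and $\beta>0$.*

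*(a) Let each element of $\mathcal Z_0$ have frequency within $\kappa^{-1/2}$ of $1/4$ in $S\in\mathcal Z_0^n$. Then SGLD diverges almost surely from any $\mu_0$. If $x_0=r\hat x$ with $r\ge\kappa^2\sqrt{K/(\beta m)}$, then with probability at least $0.99$,*
$$\|x_t\|\ge c_0e^{\gamma t}\|x_0\|\quad\text{for all }t .$$
*If moreover $\sum_iz_i\neq0$ and $P$ is uniform on $\mathcal Z_0$, then $\limsup_t\frac1t\log|\operatorname{gen}(x_t)|\ge2\gamma$ with probability at least $0.99$.*

*(b) For every $\mu_0$ satisfying Assumption 2.3 and almost every $P$,*
$$\limsup_{t\to\infty}\frac1t\log|\mathbb E\operatorname{gen}(x_t)|\ge2\gamma .$$

The expectation in (b) could in principle be dominated by rare data sets. Part (a) shows that the failure also occurs on typical ones: under the uniform distribution on $\mathcal Z_0$, its conditions on $S$ hold with probability $1-8e^{-2n/\kappa}-O(1/n)$.

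**Remark 4.2.** Taking $e_t=0$ in the proof shows that plain SGD diverges at the same rate. Yet all the losses have the origin as their only critical point, and each satisfies the restricted secant inequality $\langle\nabla f(x,z),x\rangle\ge m\|x\|^2$.

### 4.1 Methodology

We describe the construction informally here. The proof is in Appendix C.

To cross a wall quickly, the iterate needs a *gate*, that is, a set of directions in which the wall has no radial slope. Passing through a gate does not raise $h$. Since $h$ must keep growing like $\|x\|^2$, the iterate has to gain this height by changing its direction between gates. The energy supplied by mini-batch noise suffices only for very small slopes.

We therefore use a closed fractal curve along which a function with Lipschitz gradient varies by order one, although its gradient vanishes on the curve. In a tube of width $\delta$ around the curve, the slope is $O(\delta)$. We place the gates of the even and odd walls on opposite arcs of the curve.

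A ratchet moves the iterate around the tube. Mini-batch noise makes a phase variable $\varphi$ diffuse, and $\varphi$ switches between two periodic potentials along the tube. Both potentials push forward at a sequence of checkpoints, so progress past a checkpoint is never lost. One lap takes $O(1/(\varepsilon\delta^2))$ steps. The ratchet adds a radial contraction of order $\varepsilon\delta^2$ per step, which the outward drift can overcome when $\varepsilon\delta^2$ is a small multiple of $\varepsilon^2/k$. This gives the rate in the theorem.

Finally, the iterate must stay in the tube for every batch, however atypical. We arrange that the noise acts, to leading order, by multiplying $x\in\mathbb C^5$ by a complex scalar. We then place the tube in projective coordinates, which such multiplications leave unchanged.

## 5 Conclusion

Under dissipativity and smoothness, time-independent generalization bounds for SGLD extend to learning rates of order $\min\{1/M,km/M^2\}$ and no further. The admissible learning rate grows linearly with the batch size until $k$ is of order $M/m$. Above the threshold, and for $\eta\le 1/M$, the worst-case growth exponent is $\Theta(\eta^2M^2/k)$ in every dimension $d\ge10$. The continuous-time bounds of [4], and its bounds for Lipschitz losses with weight decay, are not affected by these examples.

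We have not optimized the absolute constants, and the constant in Theorem 3.1 is not uniform in $\eta$. The loss in Theorem 4.1 depends on $\eta$ and $k$, unlike the planar one. The optimal growth exponent in dimensions $2$ to $9$ remains open.

## Appendix A. Proof of Theorem 3.1

In this appendix, $C_1$ may change from line to line and depends only on the parameters listed in the theorem.

Each $f(\cdot,z)$, and also $F_S$, is coercive. By dissipativity, its minimizers have norm at most $R_0=\sqrt{b/m}$. Hence
$$\|\nabla f(x,z)\|\le M(\|x\|+R_0),\qquad F_S(x)-\min F_S\le\tfrac M2(\|x\|+R_0)^2,$$
and $|f(x,z)|\le C_1(1+\|x\|^2)$. The total variance of one step from $x$ is at most
$$\Sigma(x)=\eta^2M^2(\|x\|+R_0)^2/k+2\eta d/\beta .$$
Dissipativity and smoothness give, respectively,
$$\mathbb E\|x'\|^2\le(1-2\eta m)\|x\|^2+2\eta b+\eta^2\|\nabla F_S(x)\|^2+\Sigma(x),$$
$$\mathbb EF_S(x')\le F_S(x)-\eta(1-\eta M/2)\|\nabla F_S(x)\|^2+\tfrac M2\Sigma(x).$$
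Define
$$V(x)=\|x\|^2+\frac{2\eta}{2-\eta M}\big(F_S(x)-\min F_S\big),$$
so that $\|x\|^2\le V(x)\le C_1(1+\|x\|^2)$. The gradient terms cancel, leaving
$$\mathbb EV(x')\le V(x)-2\eta m\|x\|^2+2\eta b+\frac{2\,\Sigma(x)}{2-\eta M}. \tag{6}$$
For $\eta\le1/M$, the right side is at most $(1+4\eta^2M^2/k)V(x)+C_1$. This proves the growth bound.

The condition $\eta<\eta_*$ is equivalent to $\eta M^2<km(2-\eta M)$. Under it, (6) shows that the transition kernel $R$ satisfies $RV\le\lambda V+C_1$, with $\lambda<1$ independent of $S$ and $n$. On each sublevel set of $V$, the Gaussian noise gives a minorization of $R(x,\cdot)$ by a fixed non-zero measure, again uniformly in $S$ and $n$.

By Harris' theorem [17, Theorem 1.3], these two conditions imply that $R$ is a strict contraction on probability measures for the distance $\int(1+\alpha V)\,d|\mu-\mu'|$. Both $\alpha>0$ and the contraction factor depend only on the drift and minorization constants. Writing $\|\nu\|_*=\int(1+\|x\|^2)\,d|\nu|$, we obtain
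$$\|(\mu-\mu')R^t\|_*\le C_1\lambda_1^t\|\mu-\mu'\|_*$$
with a uniform $\lambda_1<1$.

Let $\widehat R$ be the kernel for a data set that differs in one element. A batch contains that element with probability $k/n$, so $\|\mu(\widehat R-R)\|_*\le C_1\|\mu\|_*/n$. The drift condition bounds $\|\mu_0\widehat R^j\|_*$ uniformly in $j$. Therefore
$$\|\mu_0\widehat R^t-\mu_0R^t\|_*\le\sum_{j<t}\|\mu_0\widehat R^j(\widehat R-R)R^{t-1-j}\|_*\le C_1/n .$$
The stability criterion of Section 2.1 completes the proof. ∎

## Appendix B. Proofs of the auxiliary lemmas

**Proof of Lemma 3.4.** The first bound follows from $\|\nabla h\|\le C\|x\|$ and $\omega\le\varepsilon$. The orthogonal projection of $x'-e$ onto the complex line $\mathbb Cx$ is $\alpha x$, where
$$\alpha=1-\omega-\varepsilon A-i\varepsilon G. \tag{7}$$
Thus
$$\|x'\|/\|x\|\ge|\alpha|-\omega\ge(1-2\omega)(1-\omega-\varepsilon A)(1+\varepsilon^2G^2)^{1/2}.$$
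Take logarithms, and use $\log(1-t)\ge-2t$ and $\log(1+t)\ge t/2$ for $0\le t\le1/2$. ∎

**Proof of Lemma 3.5.** The variance of $X$ is the empirical variance multiplied by $(n-k)/(k(n-1))\ge1/(2k)$. Hoeffding's inequality for sampling without replacement [18] gives $\mathbb P(|X-\mathbb EX|>t)\le2e^{-ckt^2}$, and hence the fourth moment bound. Together these imply $\mathbb EX^4\le C(\mathbb EX^2)^2$. The last claim is the Paley–Zygmund inequality for $X^2$. ∎

**Proof of Lemma 3.6.** In (3), let $e_{t+1}$ equal the Gaussian increment when its norm is at most $\omega\|x_t\|$, and zero otherwise. The dimension is at most ten, so Chebyshev's inequality gives
$$\sum_{t\ge0}\mathbb P\Big(\sqrt{2\eta/\beta}\,\|\xi_{t+1}\|>\omega c_1e^{\gamma t}\|x_0\|\Big)\le\frac{C\eta}{\beta\omega^2c_1^2\gamma\|x_0\|^2}\le0.005 .$$
If none of these events occurs and (4) holds, then no increment is truncated, and the solution coincides with SGLD.

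From any bounded set, one SGLD step reaches such a starting point with probability bounded away from zero. This gives the moment bound. It also shows that the conditional probability of $\mathcal E=\{\|x_t\|\to\infty\}$, given the past, is bounded away from zero whenever $x_t$ lies in a fixed ball. By Lévy's zero–one law, this conditional probability tends to $0$ almost surely on $\mathcal E^c$. But on $\mathcal E^c$ some ball is visited infinitely often, so $\mathbb P(\mathcal E^c)=0$. ∎

**Proof of Lemma 3.7.** Let $P_0$ put mass $1-1/(4n)$ on $*$ and spread the rest uniformly over $\mathcal Z_0$. If $S$ contains an element of $\mathcal Z_0$, then
$$F_{P_0}(x)-F_S(x)\ge\Big(1-\frac1{4n}\Big)\frac M2\|x\|^2-\Big(\frac M2-\frac M{4n}\Big)\|x\|^2=\frac{M\|x\|^2}{8n}.$$
On the only remaining data set, $(*,\dots,*)$, the second moment grows at most linearly, since $|1-\eta M|\le1$.

Let $\Pi_t(P)$ denote $\mathbb E\operatorname{gen}(x_t)$ under $P$. Since $S_0$ has positive probability under $P_0$, we get $\liminf_te^{-2\gamma t}\Pi_t(P_0)>0$.

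Each $\Pi_t$ is a polynomial of degree at most $n+1$ on the simplex. Suppose that the set of $P$ violating the conclusion has positive measure. No non-zero polynomial vanishes on this set, so evaluations at its points span the dual of the space of polynomials of degree at most $n+1$. Hence there are finitely many violating points $P_l$ and coefficients $a_l$, independent of $t$, with $\Pi_t(P_0)=\sum_la_l\Pi_t(P_l)$. The right side has growth exponent less than $2\gamma$, a contradiction. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 A closed curve of critical points

Let $\mathbf c_j(t)=(\cos t,\sin t,0,0)$ for even $j$, and $\mathbf c_j(t)=(0,0,\cos t,\sin t)$ for odd $j$. For $0\le J\le\infty$, define
$$\Gamma_J(t)=\sum_{j=0}^J4^{-j}\mathbf c_j(16^jt)\in\mathbb R^4\subset\mathbb C^4 .$$

**Lemma C.1.** *If $t_1,t_2$ are at distance $\Delta>0$ in $\mathbb R/2\pi\mathbb Z$, then*
$$\|\Gamma_J(t_1)-\Gamma_J(t_2)\|\ge c\min\{\Delta^{1/2},4^J\Delta\}.$$

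*Proof.* Let $j\le J$ be the largest integer with $\ell:=16^j\Delta\le5$, and project onto the plane containing $\mathbf c_j$. Term $j$ contributes a vector of length $2\cdot4^{-j}\sin(\ell/2)$. The earlier terms in this plane contribute at most $4^{-j}\ell/15$, and the later ones at most $2\cdot4^{-j}/15$.

If $j<J$, then $\ell\in[5/16,5]$. On this interval $2\sin(\ell/2)-(\ell+2)/15\ge1/10$, by concavity and the values at the endpoints. The distance is then at least $4^{-j}/10\ge c\Delta^{1/2}$.

If $j=J$, there are no later terms. Since $2\sin(\ell/2)-\ell/15\ge\ell/10$ on $[0,5]$, the distance is at least $4^J\Delta/10$. ∎

We use the following case of Whitney's extension theorem [19, Chapter VI, Theorem 4]. A bounded function $H$ on a closed subset of Euclidean space that satisfies $|H(v_1)-H(v_2)|\le C\|v_1-v_2\|^2$ extends to a function with bounded Lipschitz gradient, and this gradient vanishes on the set. By Lemma C.1, it applies to $H(\Gamma_\infty(t))=\cos t$ and gives a function $H:\mathbb C^4\to\mathbb R$.

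Multiply $1-\chi(H)$ and $\chi(H)$ by a smooth non-negative cutoff that equals $1$ for $\|v\|\le3$ and $0$ for $\|v\|\ge4$. Call the results $H_0$ and $H_1$, with indices read modulo $2$. These functions are non-negative and have $C$-Lipschitz gradients. Moreover:

- $H_0+H_1=1$ for $\|v\|\le3$;
- $\nabla H_j=0$ on the curve $\Gamma_\infty$;
- $H_j=0$ within distance $c$ of the arc $\Gamma_\infty([j\pi-1,j\pi+1])$, because $\cos1>1/2$.

### C.2 The ratchet and the loss

For finite $J$, put $Y(s)=4^J\Gamma_J(16^{-J}s)$. This curve has period $2\pi16^J$, and its derivatives of all positive orders are bounded by $2$. Lemma C.1 gives $\|Y(s_1)-Y(s_2)\|\ge c\min\{1,|s_1-s_2|\}$, with distance measured modulo the period. In particular, $\|\dot Y\|\ge c$.

There is an absolute $r_0\in(0,1/3)$ such that every $y\in\mathbb C^4$ within $3r_0$ of the curve has a unique nearest point $Y(s(y))$. Indeed, two nearest points have parameters within $Cr_0$ of each other, and $\|y-Y(s)\|^2$ is strictly convex in $s$ between them. Let $D(y)$ be the squared distance to the curve. The implicit function theorem gives
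$$\nabla D=2(y-Y),\qquad\nabla s=\frac{\dot Y}{\|\dot Y\|^2-\langle y-Y,\ddot Y\rangle}.$$
Thus $D$ and $s$ have Hessians bounded by $C$, and
$$\|\nabla D\|^2=4D,\qquad\langle\nabla D,\nabla s\rangle=0,\qquad c\le\|\nabla s\|\le C. \tag{8}$$

Fix two smooth $2\pi$-periodic functions $p$ and $w$. We require that $p$ has slope $-1$ on $[-1,\pi+1]$, that $w=0$ on $[-1,1]$, and that $w=1$ on $[\pi-1,\pi+1]$. Within $2r_0$ of the curve, set
$$U(y,\theta)=U_0+D(y)+(1-w(\theta))\,p(s(y))+w(\theta)\,p(s(y)-\pi).$$
Using a cutoff in $D$, extend $U$ so that it equals the constant $U_0$ beyond distance $3r_0$. Choose $U_0$ so that $U\ge0$. Then $U$ and its first two derivatives are bounded uniformly in $J$. Within $2r_0$ of the curve, for every integer $j$,
$$\partial_sU=-1\quad\text{if}\quad|s-j\pi|\le1,\quad\text{or if}\quad s\in[j\pi,(j+1)\pi]\text{ and }|\theta-j\pi|\le1\ (\mathrm{mod}\ 2\pi). \tag{9}$$

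*Parameters.* We choose absolute constants in this order: $\nu$ small, $\rho$ small, $K_0$ large, $K$ large. The constants $c,C$ do not depend on these four. Set
$$a=\rho^3,\qquad\tau=a^2\varepsilon^2/k,\qquad N=\lceil(\nu\varepsilon/\tau)^{1/2}\rceil,\qquad\sigma^2=N^2\tau .$$
Let $J$ be the least integer for which $\delta:=\rho4^{-J}$ satisfies $\varepsilon\delta^2\le\rho^3\tau$. We may then assume
$$\begin{gathered}\nu\varepsilon\le\sigma^2\le4\nu\varepsilon,\qquad\omega\le\rho^3\tau/16\le\varepsilon\delta^2\le\rho^3\tau,\\ N\delta\le1,\qquad\delta\le\rho a/\sqrt k,\qquad\max\{\varepsilon,1/N\}\le\rho\le\nu.\end{gathered} \tag{10}$$

*Coordinates.* For $x=(x^0,\dots,x^4)\in\mathbb C^5$, define on the cone $\|v\|<1/2$
$$v=\frac{(x^1,\dots,x^4)}{x^0},\qquad\varphi=\arg x^0+\frac12\arg\Big(1+\sum_l(v^l)^2\Big),\qquad y=\frac v\delta,\qquad\theta=N\varphi .$$
The second argument takes its principal value, so $\varphi$ is defined modulo $2\pi$. For complex $\alpha\ne0$,
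$$v(\alpha x)=v(x),\qquad\varphi(\alpha x)=\varphi(x)+\arg\alpha. \tag{11}$$

*The loss.* For $z\in\{\pm1,\pm i\}$, let
$$h(x,z)=\delta^2\|x\|^2\,U(y,\theta)+a\big(1+\langle z,e^{i\varphi}\rangle\big)Q(u,v),\qquad Q(u,v)=\sum_{j\in\mathbb Z}e^{2j}\chi(u-j)H_j(v/\rho).$$
For $\|v\|\ge4\rho$, this equals $U_0\delta^2\|x\|^2$, and we use that formula outside the cone.

Both terms are non-decreasing along rays. On the cone, the derivatives of $u,v,\varphi$ of order $l=1,2$ are $O(\|x\|^{-l})$. The second derivatives of the two terms are therefore $O(1+N^2\delta^2)$ and, almost everywhere, $O(a/\rho^2)$. So $h$ has the properties required in (2).

*The data.* Fix $S$ as in the theorem, with mean $\bar z$. Since $h$ is affine in $z$, we have $h(x,B)=h(x,\zeta)$, where $\zeta$ is the batch mean. The inequality $\omega\le\varepsilon\delta^2$ says that $\delta^2\ge K_0/\kappa$, so $|\bar z|\le4\kappa^{-1/2}\le\delta$. Also, $n\ge\kappa\ge Kk/2$ by (1). Lemma 3.5 and $\delta^2\le1/k$ now give, for every unit $\mathbf e\in\mathbb C$,
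$$|\mathbb E\zeta|\le\delta,\qquad\mathbb E|\zeta|^4\le C/k^2,\qquad\mathbb P\big(\langle\zeta,\mathbf e\rangle^2\ge c/k\big)\ge c. \tag{12}$$

### C.3 One-step estimates

Let $\mathcal T$ be the open cone on which $D(y)<r_0^2$. On $\mathcal T$, the point $v/\rho$ is within $C4^{-J}=C\delta/\rho$ of $\Gamma_\infty(16^{-J}s)$. Hence $q:=e^{-2u}Q$ satisfies
$$c\le q\le C,\qquad a\|\nabla_vq\|\le Ca\delta/\rho^2=C\rho\delta. \tag{13}$$
The lower bound on $q$ comes from the terms $j=\lfloor u\rfloor-1$ and $j=\lfloor u\rfloor-2$, using $H_0+H_1=1$. Differentiating along dilations and rotations, and using (11), gives
$$A=2\delta^2U+a\big(1+\langle\zeta,e^{i\varphi}\rangle\big)e^{-2u}\partial_uQ,\qquad G=\delta^2N\partial_\theta U+aq\langle\zeta,ie^{i\varphi}\rangle. \tag{14}$$

Call wall $j$ *open* if $16^{-J}s$ is within $1$ of $j\pi$ modulo $2\pi$. In that case $H_j(v/\rho)=0$. From (10) and (12)–(14), on $\mathcal T$ we have $|G|\le Ca$ and
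$$A\le C\delta^2\ \text{ on shelves and in open walls},\qquad\mathbb P(\varepsilon^2G^2\ge c\tau)\ge c\ \text{ everywhere}. \tag{15}$$

Along a trajectory, we lift $s$ and $\varphi$ to real numbers.

**Lemma C.2.** *For $x\in\mathcal T$, every step of (3) satisfies*
$$y'-y=-\varepsilon\big(\nabla_yU+O(\rho)\big),\qquad\varphi'-\varphi=-\varepsilon a\tilde q\,\langle\zeta,ie^{i\varphi}\rangle+O\big(\varepsilon\delta^2N+\varepsilon^2a^2|\zeta|^2\big),$$
*where $\tilde q\in[c,C]$ depends only on $x$.*

*Proof.* Locally, $\varphi=\frac12\operatorname{Im}\log\sum_l(x^l)^2$, so
$$\nabla\varphi=i\,\overline{x\big/\textstyle\sum_l(x^l)^2}.$$
When $v$ is real, this equals $ix/\|x\|^2$. On $\mathcal T$ we have $\|\operatorname{Im}v\|\le\delta$, because the curve is real. Therefore
$$\|x\|^2\nabla\varphi=ix+O(\delta\|x\|). \tag{16}$$

Let $\mathrm dv$ denote the differential of $v$. The chain rule in the variables $(u,\varphi,v)$, together with (13) and (16), gives
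$$\nabla h=(A+iG)x+E,\qquad E=\delta\|x\|^2(\mathrm dv)^*\nabla_yU+O(\rho\delta\|x\|).$$
By the definitions of $A$ and $G$, the vector $E$ is orthogonal to $\mathbb Cx$. With $\alpha=1+O(\varepsilon)$ as in (7), we can write
$$x'=\alpha(x+\Delta),\qquad\Delta=(e-\varepsilon E)/\alpha,\qquad\|\Delta\|\le C\varepsilon\delta\|x\| .$$

By (11), $v'=v+\mathrm dv(\Delta)+O(\varepsilon^2\delta^2)$. Direct differentiation shows that
$$\|x\|^2\,\mathrm dv\,(\mathrm dv)^*=(1+\|v\|^2)(I+vv^*)=I+O(\rho^2).$$
Since $\|e\|\le\varepsilon\delta^2\|x\|$, dividing by $\delta$ gives the first estimate.

Similarly, $\varphi'-\varphi=\arg\alpha+\langle\nabla\varphi,\Delta\rangle+O(\varepsilon^2\delta^2)$. The vector $E/\alpha$ is orthogonal to $ix$, so (16) shows that the inner product is $O(\varepsilon\delta^2)$. Finally,
$$\arg\alpha=-\arctan\frac{\varepsilon G}{1-\omega-\varepsilon A}.$$
By (14), $A=A_0+O(a|\zeta|)$, where $A_0$ is the value at $\zeta=0$. The second estimate follows from (14), with $\tilde q=q/(1-\omega-\varepsilon A_0)$. ∎

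By Taylor's formula, (8) and Lemma C.2,
$$D'=(1-4\varepsilon)D+O(\varepsilon\rho),\qquad s'-s=-\varepsilon\big(\partial_sU\,\|\nabla s\|^2+O(\rho)\big).$$
For small $\rho$, the first identity shows that no solution of (3) leaves $\mathcal T$. The second shows that $|s'-s|\le C\varepsilon$ always, and that $s'-s\ge c\varepsilon$ in both cases of (9). By the first case of (9), $s$ never crosses a multiple of $\pi$ downwards.

We also need the moments of the phase increment. By (10), (12) and Lemma C.2,
$$|\mathbb E(\theta'-\theta)|\le C\big(N\varepsilon a\delta+\varepsilon\delta^2N^2+N\tau\big)\le C\big(a\rho^{3/2}\nu^{-1/2}+\rho^3+N^{-1}\big)\sigma^2 .$$
The leading term of $\theta'-\theta$ has $L^2$ norm at least $c\sigma$ and $L^4$ norm at most $C\sigma$. The remainder has $L^4$ norm at most $C\rho\sigma$. Hence
$$|\mathbb E(\theta'-\theta)|\le C\rho\sigma^2,\qquad\mathbb E(\theta'-\theta)^2\ge c\sigma^2,\qquad\mathbb E(\theta'-\theta)^4\le C\sigma^4. \tag{17}$$

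**Lemma C.3.** *From any point of $\mathcal T$, the expected time until $\lfloor s/\pi\rfloor$ increases is at most $C/(\nu\varepsilon)$.*

*Proof.* Suppose $s\in[j\pi,(j+1)\pi)$, and let $I=[j\pi-\frac12,j\pi+\frac12]+2\pi\mathbb Z$. Choose a smooth $2\pi$-periodic function $\Psi$ whose second derivative equals $1$ outside $I$. While $\theta\notin I$, Taylor's formula and (17) give
$$\mathbb E[\Psi(\theta')-\Psi(\theta)]\ge c\sigma^2-C\rho\sigma^2-C\sigma^3\ge c\sigma^2/2 .$$
Since $\Psi$ is bounded, optional stopping shows that $\theta$ reaches $I$ in expected time at most $C/\sigma^2$.

Consider the next $T_0=\lceil C/\varepsilon\rceil$ steps. The total drift of $\theta$, and the variance of its martingale part, are both at most $C\sigma^2T_0\le C\nu$. For small $\nu$, Kolmogorov's maximal inequality shows that $\theta$ stays within $1/2$ of its entry point with probability at least $1/2$. On that event, the second case of (9) applies until $s$ reaches $(j+1)\pi$, which takes at most $T_0$ steps.

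Repeating after each failure requires at most two attempts in expectation. Since $\sigma^2\ge\nu\varepsilon$, the lemma follows. ∎

### C.4 Crossing the walls

Let $g$ be a continuous function that is constant on each interval $[j-\frac18,j+\frac38]$ and has slope $1$ elsewhere. Then $g(u+1)=g(u)+\frac12$. A step that starts in a wall leaves $g(u)$ unchanged, since $|u'-u|\le C\varepsilon$. A step that starts on a shelf decreases $g(u)$ by at most $C\varepsilon\delta^2$, by Lemma 3.4 and (15).

Consider a block of
$$T=\lceil C\,16^J/(\nu\varepsilon)\rceil$$
steps, starting anywhere in $\mathcal T$. Since $16^J=\rho^2/\delta^2$, the decrease of $g(u_t)$ over any part of the block is at most
$$CT\varepsilon\delta^2\le C\rho^2/\nu\le1/100. \tag{18}$$

We claim that $g(u_t)$ reaches $g(u_0)+1/20$ during the block with probability at least $1/2$. Let $j$ be a wall whose $g$-value is closest to $g(u_0)$, and consider two events.

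1. Within $T/2$ steps, $16^{-J}s$ comes within $1/2$ of $j\pi$ modulo $2\pi$. This needs at most $2\cdot16^J+1$ increases of $\lfloor s/\pi\rfloor$. By Lemma C.3 and Markov's inequality, it has probability at least $3/4$. Since $|s'-s|\le C\varepsilon$, wall $j$ then stays open for the next $T_2=\lfloor c16^J/\varepsilon\rfloor\le T/2$ steps.

2. Over those $T_2$ steps, $\sum\varepsilon^2G^2/4\ge cT_2\tau\ge c/\rho\ge2$. By (15) and a binomial tail bound, this has conditional probability at least $3/4$.

Suppose both events occur, but $g(u_t)<g(u_0)+1/20$ throughout the block. By (18), $g(u_t)$ then stays within $1/20$ of $g(u_0)$, so no wall other than $j$ is visited. Hence $A\le C\delta^2$ during the $T_2$ steps. By Lemma 3.4, $u$ increases over them by at least $2-C\rho^2\ge1$. Thus $g(u)$ increases by at least $1/2$, a contradiction. This proves the claim.

By the claim and (18), the increment $X$ of $g(u)$ over a block is always at least $-1/100$, and is at least $1/25$ with conditional probability at least $1/2$. Conditionally on the past, therefore,
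$$\mathbb Ee^{-10X}\le\tfrac12\big(e^{0.1}+e^{-0.4}\big)<e^{-0.1}.$$
So $\exp\big(l/10-10[g(u_{lT})-g(u_0)]\big)$ is a supermartingale in $l$. By its maximal inequality, with probability at least $1-e^{-10}$,
$$g(u_{lT})\ge g(u_0)+l/100-1\quad\text{for all }l .$$
Since $g(u)-u/2$ is bounded, this and (18) give $u_t\ge u_0+t/(50T)-C$ for all $t$.

By (10),
$$T\le\frac{C}{\nu\rho\tau}=\frac{CK_0^2}{\nu\rho^7}\cdot\frac k{\eta^2M^2}.$$
Hence (4) holds with $c_1=c_0$ and $\gamma=c_0\eta^2M^2/k$, for an absolute constant $c_0$ that does not depend on $K$. Condition (1) gives $\eta/(\omega^2\gamma)\le\kappa^4/(c_0m)$. Lemma 3.6, with any unit vector $\hat x\in\mathcal T$, now proves the assertions about $\|x_t\|$ in (a). Lemma 3.7 proves (b).

It remains to treat the realized generalization error. For $P$ uniform on $\mathcal Z_0$ and $x\in\mathcal T$,
$$\operatorname{gen}(x)=-\frac M{K_0}\,aq\,\|x\|^2\,\langle\bar z,e^{i\varphi}\rangle .$$
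By (17) and the Paley–Zygmund inequality, each step of (3) has conditional probability at least $c$ of satisfying $c\sqrt\tau\le|\varphi'-\varphi|\le1$. Almost surely, infinitely many steps do so. At one of the two endpoints of each such step, $|\langle\bar z,e^{i\varphi}\rangle|\ge c\sqrt\tau\,|\bar z|$. If $\bar z\ne0$, then $\limsup_t\frac1t\log|\operatorname{gen}(x_t)|\ge2\gamma$ almost surely on the event of Lemma 3.6. ∎
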